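# Robust Phase Retrieval by Alternating Minimization from the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust alternating minimization (Robust-AM) recovers a real signal from corrupted magnitudes by a sequence of least absolute deviation (LAD) regressions, each taking its signs from the previous estimate. We ask what it does when there is no estimate. Started at the origin, it first regresses the magnitudes on the measurement vectors as if no sign had been lost. We show that this misspecified regression finds the signal. From $m$ clean Gaussian measurements in dimension $d$, it is exact when $m\gg d^2$ and gives the direction when $m\gg d^{3/2}$. We determine the limit law at both transitions. For adversarial outlier values bounded away from zero, $d^{3/2}$ is the exact order of the sample complexity of the whole algorithm. For oblivious outliers of any fraction below $1/2$, nearly linearly many measurements give exact recovery after logarithmically many linear programs, without initialization, randomization or resampling.

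## I. Introduction

In real phase retrieval with outliers, a signal $x_\star\in\mathbb R^d$ must be determined up to sign from known vectors $a_1,\dots,a_m$ and the observations

$$b_i=\begin{cases}|\langle a_i,x_\star\rangle|,& i\in I_{\rm in},\\ \xi_i,& i\in I_{\rm out}.\end{cases}\tag{1}$$

The set $I_{\rm out}$, of size $\eta m$, and the values $\xi_i$ are unknown.

RobustPhaseMax [2], Median-RWF [3] and the prox-linear method [4] solve this problem from an initial estimate, usually obtained by a spectral method. A benign landscape is known for a smoothed loss [5], but the nonsmooth intensity loss can have spurious local minima even for clean data [6]. Without outliers, randomly initialized least-squares alternating minimization succeeds with $O(d^2)$ complex measurements [7], and with $d^{3/2}$ up to logarithms [8]. Nearly linear bounds hold with fresh samples at each step [9] and for gradient descent on a smooth loss [10].

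Kim and Lee [1] introduced Robust-AM, which alternates between estimating signs and solving an LAD regression. They proved linear convergence from $O(d)$ measurements for $\eta\le1/4$, given an initial estimate with relative error at most $\sin(2/25)$.

In this paper, we start Robust-AM at the origin. Its first step is then $\min_z\|Az-b\|_1$, where $A$ has rows $a_i^{\mathsf T}$. With a squared loss, the population objective would be $\|z\|^2$ plus a constant and would carry no information. With the absolute loss and clean data, its level sets are ellipsoids with foci $\pm x_\star$. It is flat on the segment between the foci, and sampling noise pushes the solution along that segment. Table I summarizes the consequences. Outliers are called *gross* if their values are bounded below by a positive constant, and *oblivious* if they are independent of $A$.

**Table I.** Robust-AM from the origin, for any outlier fraction below $1/2$.

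| Outlier values | Measurements | Programs until exact recovery |
|---|---|---|
| none | $m\gg d^2$ | $1$ |
| gross, adversarial | $m\gg d^{3/2}$ | at most $2$ |
| gross, adversarial | $d\log^Km\le m\ll d^{3/2}$ | infinite in the worst case |
| gross, oblivious | $m\ge d\log^Km$ | $\log_\lambda\max(1,d^{3/2}/m)+O_P(1)$ |
| arbitrary, oblivious | $m\ge d\log^Km$ | $O(\log m)$ |

**Notations:** We normalize $\|x_\star\|=1$ and put

$$\epsilon=\sqrt{d/m},\quad L=\log m,\quad \bar\epsilon=\epsilon L^{3/4},\quad \kappa=\sqrt{2/\pi},\quad \beta=(1-\eta)\kappa .$$

Let $q_i=\langle a_i,x_\star\rangle$, $S=\sum_{i=1}^mq_i$ and $Z=S/\sqrt m\sim N(0,1)$. We write $n(x)=x/\|x\|$, clip for projection onto $[-1,1]$, and $\varphi$ for a standard Gaussian density. The symbols $\bar{\mathbb E}$ and $\bar{\mathbb P}$ average over a uniform index $i$ and a fresh Gaussian measurement vector, with $b$ given by (1) and all other quantities frozen. The notation $\tilde O$ hides a constant times an absolute power of $L$. "With high probability" means with probability tending to one.

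## II. Robust Alternating Minimization from the Origin

Set $\operatorname{sign}(0)=1$ and $x_0=0$. Robust-AM computes

$$x_{k+1}\in\arg\min_z f_{x_k}(z),\qquad f_x(z)=\frac1m\sum_{i=1}^m\Big(\big|\langle a_i,z\rangle-\operatorname{sign}\langle a_i,x\rangle\, b_i\big|-b_i\Big).\tag{2}$$

Write $\phi_k=\langle n(x_k),x_\star\rangle$, and let $N$ be the first $k$ with $x_k=\pm x_\star$.

For deterministic positive outlier values, let $\Phi_x=\mathbb Ef_x$. The identities $|p-b|-b=-p+2(p-b)_+$ and $2\max(|p|,|q|)=|p-q|+|p+q|$ give

$$\Phi_0=\tfrac12H,\qquad \Phi_x(z)=H(z)-\kappa\langle z,n(x)\rangle-D_x(z)\quad(x\ne0).\tag{3}$$

Here $D_x(z)=2\bar{\mathbb E}(-\operatorname{sign}\langle a,x\rangle\langle a,z\rangle-b)_+\ge0$ and

$$H(z)=\beta\big(\|z-x_\star\|+\|z+x_\star\|-2\big)+h(\|z\|),\tag{4}$$

where $h(0)=0$ and $h'(\rho)=\frac{2\kappa}{m}\sum_{i\in I_{\rm out}}e^{-\xi_i^2/2\rho^2}$. For $\eta<1/2$, define $r>0$ and $\lambda>1$ by

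$$\frac{2\beta r}{\sqrt{1+r^2}}+h'(r)=\kappa,\qquad \frac1\lambda=1-\frac{2(1-\eta)r}{(1+r^2)^{3/2}}.\tag{5}$$

Without outliers, $r=1/\sqrt3$ and $\lambda=4$.

## III. The Linear Programs

Put $s_{ik}=\operatorname{sign}\langle a_i,x_k\rangle$. The $k$th program has a dual solution $u_k\in[-1,1]^m$ satisfying

$$A^{\mathsf T}u_k=0,\qquad u_{ik}\in\partial|\cdot|\big(\langle a_i,x_k\rangle-s_{i,k-1}b_i\big).\tag{6}$$

For Gaussian $A$ and deterministic positive outlier values, two facts hold almost surely, simultaneously for all sign vectors.

First, the solution is unique. Otherwise the objective is constant along an edge. The direction $z$ of that edge is determined by $d-1$ rows, and the other rows satisfy $\sum\pm\langle a_i,z\rangle=0$. This has probability zero.

Second, if $x_k\ne\pm x_\star$, then the residuals vanish on exactly $d$ rows $B_k$, and no $\langle a_i,x_k\rangle$ vanishes. Indeed, a candidate vertex is nonzero and is independent of the rows that do not define it. In particular, $u_k$ is unique.

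## IV. Theoretical Results

**Assumption 1:** The signal is fixed and the $a_i$ are independent $N(0,I_d)$ vectors. We let $d\to\infty$ with $m\ge d\log^Km$, where $K$ is a sufficiently large absolute constant.

**Assumption 2:** The set $I_{\rm out}$ is fixed, $\eta\le\eta_0$ for a constant $\eta_0<1/2$, and all $\xi_i>0$. Gross outliers satisfy $\xi_i\ge\xi_0$ for a constant $\xi_0>0$.

Positivity is no restriction for oblivious outliers, since nonpositive observations can be discarded. Constants may depend on $\eta_0$ and, for gross outliers, on $\xi_0$.

**Theorem IV.1 (the first program).** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\eta=0$, then*
$$\mathbb P(x_1=\pm x_\star)=\mathbb P\Big(|Z|\ge\sqrt{\pi/2}\;d/\sqrt m\Big)+o(1).$$

*(b) If $m\le d^2/L^2$, then with high probability $x_1$ is the same for all gross outlier values. Writing $x_1=tx_\star+y$ with $y\perp x_\star$,*
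$$t=\beta\,(Z+o_P(1))\frac{\sqrt m}{d},\qquad \|y\|=\frac{1+o_P(1)}{\beta}\sqrt{\frac dm}.$$
*Consequently, $\cot\angle(x_1,x_\star)=\frac2\pi(1-\eta)^2(Z+o_P(1))\,m/d^{3/2}$.*

*(c) If $m>d^2/L^2$, then $|\phi_1|\to1$ in probability, uniformly over gross outlier values.*

**Theorem IV.2 (adversarial outliers).** *Under Assumptions 1 and 2, the following hold with high probability.*

*(a) If $m/d^{3/2}\to\infty$, then $x_2=\pm x_\star$ for all gross outlier values.*

*(b) If $m/d^{3/2}\to0$ and $\eta$ is bounded away from zero, then there are gross outlier values for which $x_2=x_3=\cdots$ and $\phi_2=o_P(1)$.*

**Theorem IV.3 (oblivious outliers).** *Suppose that Assumptions 1 and 2 hold and the outlier values are deterministic. Then $N\le C\log m$ with high probability. If the values are also gross, then*
$$N=\log_\lambda\max\big(1,d^{3/2}/m\big)+O_P(1).$$

Random values independent of $A$ are covered by conditioning. This includes the three outlier models simulated in [1], once nonpositive observations are discarded.

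Compared with [1], Theorem IV.3 removes the initial estimate, raises the outlier fraction from $1/4$ to any constant below $1/2$, and gives finite termination. In exchange, it needs a logarithmic oversampling factor, a fixed signal and oblivious values. Theorem IV.2(b) shows that the last restriction cannot be dropped.

By Theorem IV.1(b), the first program improves the correlation of a random guess by a factor of order $m/d$, until the correlation saturates. The scale $d^{3/2}$ also appears for PhaseMax with a random anchor and clean data [11]. The information here comes from the smallest magnitudes, as in the null initializer [12], although the program uses neither an anchor nor a threshold.

The main tool, Lemma V.1, says that suitably corrected fitted values behave like Gaussian variables. For one robust regression, this principle goes back to [13], [14]. Celentano et al. [15] treat sequences of smooth, strongly convex updates. Closest to our argument is the work of Zhang and Li [16]. They identify the squared determinants that arise from conditioning on iterated linear programs, bound their moments, and obtain a state evolution for a fixed number of rounds. We use the same determinants to obtain an explicit density bound. It permits logarithmically many rounds at accuracy $\tilde O(m^{-1/2})$, which is needed to follow a correlation that starts near $d^{-1/2}$.

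## V. Proof of Theorems IV.1 and IV.2

We work on the events of Lemmas VII.1 and VII.2. We take $K$ large enough that every term $\tilde O(\epsilon^{1/8})$ below is $o(L^{-6})$.

### A. Gaussian domination

Let $U=[u_1,\dots,u_T]$, and let $J$ be a set of $T$ rows. Call the first $T$ programs *$J$-regular* if:

- $\|A\|\le m$ and $x_1,\dots,x_T\ne\pm x_\star$;
- $J$ is disjoint from every $B_k$;
- the submatrix $U_J$ is invertible, with $\|U_J^{-1}\|\le1$.

Write $U=\hat UR$ for the QR factorization with positive diagonal. Let $\Gamma$ be $\sqrt dR^{-1}$ with its entries rounded up to multiples of $m^{-10}$.

**Lemma V.1.** *Let the outlier values be deterministic and positive, and let $2T\le d\le m/2$. On the regular event there is a possibly randomized orthonormal frame $e_0=x_\star,e_1,\dots,e_T$ with $x_k=\sum_{l\le k}X_{lk}e_l$ and $X_{kk}\ge0$, such that*
$$G=A[e_0,\dots,e_T]+[0,U\Gamma]$$
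*satisfies, for every $J$ and every Borel set $E$,*
$$\mathbb P(J\text{-regular},\ G_{J^c}\in E)\le m^{CT^2}\,\mathbb P(G^\circ\in E).\tag{7}$$
*Here $G^\circ$ is a standard Gaussian $(m-T)\times(T+1)$ matrix and $C$ is absolute.*

*Proof:* See Section VIII. ∎

We identify vectors in the span of the frame with their coordinates, and put $X=(X_{lk})_{1\le l,k\le T}$. Then

$$\langle a_i,x_k\rangle=\langle G_i,x_k\rangle-\sum_{j\le k}u_{ij}(\Gamma X)_{jk}.\tag{8}$$

If $X_{kk}>0$, solving the scalar relation (6) gives

$$u_{ik}=\operatorname{clip}\frac{\langle G_i,x_k\rangle-\sum_{j<k}u_{ij}(\Gamma X)_{jk}-s_{i,k-1}b_i}{\Gamma_{kk}X_{kk}}.\tag{9}$$

Let $\gamma=\Gamma_{11}\le2\epsilon$. For $k=1$ we obtain $1+u_{i1}=w(G_i,b_i)$, where

$$w(g,b)=1+\operatorname{clip}\frac{\langle g,x_1\rangle-b}{\gamma X_{11}},\qquad S=\sum_iq_i\,w(G_i,b_i).\tag{10}$$

The second identity is the $x_\star$ component of $A^{\mathsf T}u_1=0$.

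**Corollary V.2.** *With high probability, the following holds for every $T\le\min(C_1L,d/2)$ at which the programs are regular for two disjoint sets $J$. All entries of $G$ are bounded by $L^2$. Moreover, let $f(g,b)$ be bounded by $2$ and computed by a fixed procedure with $O(T^2)$ real parameters, arithmetic operations and comparisons. Uniformly in the parameters and in $\omega\in\{1,g_0,\dots,g_T\}$,*
$$\frac1m\sum_i(\omega f)(G_i,b_i)=\bar{\mathbb E}[\omega f]+\tilde O\Big(\sqrt{\bar{\mathbb P}(f\ne0)/m}+1/m\Big).\tag{11}$$
*Here $C_1$ is any constant, $g\sim N(0,I_{T+1})$, and $b=|g_0|$ for inliers.*

*Proof:* For $G^\circ$, truncate $\omega$ at $L^2$ and apply Lemma VII.4 with $s=L^4$. The failure probability is at most $e^{-cL^4}$. This absorbs the factor $e^{O(L^3)}$ in (7) and a union bound over $J$ and $T$. The second set $J$ bounds the rows omitted by the first. ∎

### B. Proof of Theorem IV.1

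Write $\sum_ia_i=Sx_\star+v$ with $v\perp x_\star$, so that $\|v\|^2=md(1+o_P(1))$. Define

$$F(z)=-\sum_i\langle a_i,z\rangle+2\sum_{i\in I_{\rm in}}(\langle a_i,z\rangle-|q_i|)_+ .$$

Then

$$mf_0(z)=F(z)+2\sum_{i\in I_{\rm out}}(\langle a_i,z\rangle-\xi_i)_+\ge F(z).\tag{12}$$

For $y\perp x_\star$, let $Q_\pm(y)=2\sum_{i\in I_{\rm in},\,\pm q_i>0}(\langle a_i,y\rangle-|q_i|)_+$. At $z=tx_\star+y$ with $|t|<1$, the last term of $F$ equals $(1-t)Q_+(\frac y{1-t})+(1+t)Q_-(\frac y{1+t})$. Lemma VII.2 therefore gives

$$F(tx_\star+y)=-tS-\langle v,y\rangle+\frac{\beta m\|y\|^2}{2(1-t^2)}+o(dL^{-6})\tag{13}$$

uniformly for $|t|\le1/2$ and $\|y\|\le4\epsilon/\beta$. By convexity, for $|t|\le1/2$,

$$\min_yF(tx_\star+y)=-tS-\frac{(1-t^2)\|v\|^2}{2\beta m}+o(dL^{-6}).\tag{14}$$

*Part (a).* The derivative of $F$ at $x_\star$ in direction $z$ is
$$-\sum_i\langle a_i,z\rangle+2\sum_{q_i>0}\langle a_i,z\rangle_+ .$$
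If $\langle z,x_\star\rangle\ge0$, this is at least $m(\kappa/2-\bar\epsilon)\|z\|$ by Lemma VII.1. Every other direction is a positive multiple of some $y-x_\star$, where the derivative is $S-\langle v,y\rangle+Q_+(y)$. By Lemma VII.2 and convexity, its minimum over $y$ is $S-(1+o_P(1))d/\kappa$.

Thus $x_\star$ is the unique solution if this number is positive, and is not a solution if it is negative. The same argument applies to $-x_\star$ with $-S$. This proves (a).

*Part (b).* Here $S=o_P(d)$. By (13) and convexity, every minimizer of $F$ has $t=o_P(1)$ and $\rho:=\|y\|=(1+o_P(1))\epsilon/\beta$.

First take $\xi_i=m$ for every outlier. The outlier terms in (12) vanish at these minimizers, so $F$ has the unique minimizer $x_1$. Apply Corollary V.2 with $T=1$, taking any row outside $B_1$ as $J$. Since $\bar{\mathbb P}(w\ne0)=O(\epsilon)$, equations (10) and (11) give

$$S=m\bar{\mathbb E}[g_0w]+o(\sqrt m).$$

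Outliers contribute $O(e^{-m})$ to the expectation. For inliers, let $V=\rho(g_1+\gamma\upsilon)$, with $\upsilon$ independent and uniform on $[-1,1]$. Then $w=2\mathbb P_\upsilon(V+tg_0>|g_0|)$, so

$$\mathbb E[g_0w]=2\,\mathbb E\int_{V_+/(1+t)}^{V_+/(1-t)}q\varphi(q)\,dq=\kappa\rho^2t\,(1+o_P(1)).$$

Hence $S=(1+o_P(1))\,dt/\beta+o_P(\sqrt m)$, which is the formula for $t$.

By (8), $\max_i|\langle a_i,x_1\rangle|\le|t|\max_i|q_i|+\rho(L^2+\gamma)=o_P(1)$. The outlier terms in (12) therefore vanish at this point for all gross values, and it remains the unique solution.

*Part (c).* With high probability $|S|\ge dL^{-2}$. Consider the point $z=\operatorname{sign}(S)L^{-3}x_\star+v/(\beta m)$. Given $v$, each $\langle a_i,n(v)\rangle$ is Gaussian with mean $\|v\|/m$ and variance at most one. Thus $\max_i|\langle a_i,z\rangle|=o_P(1)$, and (13) gives

$$mf_0(z)=F(z)\le-|S|L^{-3}-\frac{\|v\|^2}{2\beta m}+CdL^{-6}.$$

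By (12) and (14), no point with $|t|\le L^{-4}$ has a value this small. Hence $|\langle x_1,x_\star\rangle|>L^{-4}$.

On the other hand, Lemma VII.1 gives
$$0\ge F(x_1)/m\ge\tfrac\beta2\big(\|x_1-x_\star\|+\|x_1+x_\star\|-2\big)-\bar\epsilon\|x_1\|.$$
The sum of the two distances is at least $2\max(\|x_1\|,\sqrt{1+\|y\|^2})$. Therefore $\|x_1\|\le2$ and $\|y\|\le C\sqrt{\bar\epsilon}=o(L^{-4})$. ∎

### C. Proof of Theorem IV.2

In (a), Theorem IV.1 gives $|\phi_1|\to1$, and Lemma VII.3 finishes the proof.

In (b), $x_1$ does not depend on the gross values, and $\phi_1=o_P(1)$. Since $\eta\le\eta_0<1/2$, the equation

$$(1-\eta)\Big(\frac{2\rho}{\sqrt{1+\rho^2}}-1\Big)=\eta\big(1-e^{-\xi_0^2/2\rho^2}\big)$$

has a solution $\rho\in[1/\sqrt3,C]$. Put $z=\rho\,n(x_1)$ and choose $\xi_i=\max(\xi_0,|\langle a_i,z\rangle|)$.

Consider $f_{x_1}=f_z$ at $z$. By Lemma VII.1, the inliers and the outliers with $|\langle a_i,z\rangle|<\xi_0$ contribute a subgradient

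$$\beta\big(n(z-x_\star)+n(z+x_\star)-n(z)\big)-\eta\kappa\big(1-e^{-\xi_0^2/2\rho^2}\big)n(z)+O(\bar\epsilon).$$

This is $o_P(1)$ by the choice of $\rho$. The other outliers have zero residual. By the same lemma, they increase the objective by at least $c\|\zeta\|$ under any displacement $\zeta$. Thus $z$ is the unique minimizer of $f_z$, and $x_k=z$ for all $k\ge2$. ∎

## VI. Proof of Theorem IV.3

Uniform concentration controls the iteration once $|\phi_k|>\epsilon L$. Below that level we use Gaussian domination.

### A. Small correlations

Equation (5) implies $c\le r\le C$ and $1+c\le\lambda\le C$. For a unit vector $e\perp x_\star$, we have $\nabla H(re)=\kappa e$. The Hessian at $re$ has an eigenvalue at least $c$ along $e$, the eigenvalue $\mu=\kappa/r$ on $\{e,x_\star\}^\perp$, and the eigenvalue

$$\mu_0=\mu/\lambda=2\beta r^2(1+r^2)^{-3/2}+h'(r)/r$$

along $x_\star$. Third derivatives are bounded nearby, uniformly in the outlier values.

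Let $n=n(x)$ satisfy $|\langle n,x_\star\rangle|\le1/2$. Suppose that $\Delta=\|z-rn\|$ is small, and put $z^\perp=z-\langle z,n\rangle n$. We estimate the two parts of $\nabla D_x(z)$.

An inlier contributes only if $r|\langle a,n\rangle|+|\langle a,x_\star\rangle|<|\langle a,z-rn\rangle|$. This confines two Gaussian coordinates to $O(\Delta)$ times a third. Both the probability of this event and its contribution are $O(\Delta^2)$.

For an outlier, the event is $\langle z,n\rangle|g|+\xi<\|z^\perp\|g'$, with $g,g'$ independent standard Gaussians. Its contribution along $n$ is $O(\Delta^2)$. Its contribution along $n(z^\perp)$ is nonnegative and at most

$$\frac{2\kappa\,\mathbb E[g'(\|z^\perp\|g'-\xi)_+]}{\langle z,n\rangle}\le\frac{2\kappa\|z^\perp\|}{r}e^{-\xi^2/2\Delta^2}.$$

Consequently,

$$\nabla D_x^{\rm in}(z)=O(\Delta^2),\qquad \nabla D_x^{\rm out}(z)=\nu z^\perp+O(\Delta^2)\,n,\qquad 0\le\nu\le h'(\Delta)/r.\tag{15}$$

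Since $h'$ is nondecreasing, $\mu_0-\nu\ge c$. Thus $\lambda_\nu:=(\mu-\nu)/(\mu_0-\nu)$ lies in $[\lambda,C]$. For gross outliers, $\lambda_\nu=\lambda+O(\Delta^2)$.

Now let $k\ge1$ and $|\phi_k|\le c_0$, for a small constant $c_0$. Write $n(x_k)=\sqrt{1-\phi_k^2}\,e+\phi_kx_\star$. For small $\zeta$, (3) and (15) give

$$\nabla\Phi_{x_k}(re+\zeta)=\big[\nabla^2H(re)-\nu(I-ee^{\mathsf T})\big]\zeta-(\mu-\nu)r\phi_kx_\star+O(\|\zeta\|^2+\phi_k^2).$$

The matrix in brackets is at least $cI$. The outward derivative therefore exceeds $\bar\epsilon$ on the sphere $\|\zeta\|=C(|\phi_k|+\bar\epsilon)$. Since $f_{x_k}-\Phi_{x_k}$ is $\bar\epsilon$-Lipschitz, $x_{k+1}$ lies inside this sphere and satisfies $\|\nabla\Phi_{x_k}(x_{k+1})\|\le\bar\epsilon$. Hence

$$\|x_{k+1}-r\,n(x_k)\|=O(|\phi_k|+\bar\epsilon),\qquad \phi_{k+1}=\lambda_\nu\phi_k+O(\phi_k^2+\bar\epsilon).\tag{16}$$

Here $\nu$ may vary with $k$.

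### B. Large correlations

Since $\big||p|-b\big|\le|\pm p-b|$, we have

$$H(z)-\kappa\|z\|\le\Phi_x(z)\le H(z)-\kappa\langle z,n(x)\rangle.\tag{17}$$

For a unit vector $n$ with $|\langle n,x_\star\rangle|=\phi$, let $M(\phi)=\min_{\rho\ge0}[H(\rho n)-\kappa\rho]$. The minimand is at least $(1-2\eta)\kappa\rho-2\beta$. Near zero it is at most $-(1-2\eta)\kappa\rho+C\rho^2$. Thus $M$ is bounded, the minimizing $\rho$ lies in $[c,C]$, and $\|x_{k+1}\|\le C$ for $k\ge1$.

The angular part of $H(\rho n)$ is $\beta(\sqrt{1+\rho^2-2\rho\phi}+\sqrt{1+\rho^2+2\rho\phi})$. It decreases in $\phi$, with derivative at most $-c$ when $\phi\ge c_0$ and $\rho\in[c,C]$. In particular, $M$ is nonincreasing.

Suppose that $|\phi_k|\ge c_0$ and that $x_k$ is outside the cones of Lemma VII.3. Rotate the minimizing vector $\rho\,n(x_k)$ by a small fixed angle $\omega$ toward the nearer of $\pm x_\star$. The upper bound in (17) falls by at least $c\omega-C\omega^2$. Therefore

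$$M(|\phi_{k+1}|)\le\Phi_{x_k}(x_{k+1})\le M(|\phi_k|)-c+C\bar\epsilon .$$

So $|\phi_k|$ increases and the iterates enter one of the cones after $O(1)$ steps. The next step is exact.

### C. Correlations below the sampling error

**Lemma VI.1.** *With high probability the following holds if $|\phi_1|\le\epsilon L$. First,*
$$m^{-1/2}=\tilde O(\epsilon|\phi_1|).\tag{18}$$
*Second, for every $2\le T\le C_1L$ with $\max_{1\le k<T}|\phi_k|\le\epsilon L$,*
$$\phi_T=\lambda_\nu\phi_{T-1}+\tilde O(\sqrt\epsilon)\max_{1\le k\le T}|\phi_k|,\tag{19}$$
*where $\nu$ is as in (15), with $\Delta=\tilde O(\epsilon)$.*

*Proof:* *Step 1: the first program.* Put $\rho=\|x_1\|$. By (3) and Lemma VII.1, the radial derivative of $H$ at $x_1$ is at most $2\bar\epsilon$. By (4), it is at least $c\min(\rho,1)+h'(\rho)$. Hence $\rho=\tilde O(\epsilon)$ and $\bar{\mathbb E}e^{-b^2/2\rho^2}=\tilde O(\epsilon)$.

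If $w(g,b)\ne0$ and $\|g\|\le L$, then $g_1\ge b/\rho-\tilde O(\epsilon)$. At such points $\varphi(g_1)\le Ce^{-b^2/2\rho^2}$. Also $\mathbb P(\|g\|>L)\le m^{-10}$ in dimension $O(L)$. Thus, for intervals $I_b$ of length $\tilde O(\epsilon)$,

$$\bar{\mathbb P}(w\ne0)=\tilde O(\epsilon),\qquad \bar{\mathbb P}(w\ne0,\ g_1\in I_b)=\tilde O(\epsilon^2).\tag{20}$$

Equations (10), (11) and Lemma VII.5(i) give $S/m=\tilde O(\epsilon|\phi_1|+\sqrt{\epsilon/m})$. Since $|Z|\ge1/L$ with high probability, (18) follows. In particular, $m^{-1/2}=\tilde O(\epsilon^2)$ and $C_1L\le d/2$.

*Step 2: the induction.* Put $z_1=r\,n(x_1)$, $z_k=x_k$ for $k\ge2$, and $\alpha_k=\langle z_k,x_\star\rangle$. Summing (16) gives $\|z_k-re_1\|=\tilde O(\epsilon)$ for $k\le T$. Also $\alpha_k=O(\epsilon L)$. We prove by induction on $T$ that

$$z_k=re_1+\epsilon\tau_ke_2+\alpha_kx_\star+\tilde O(\epsilon^{3/2})\qquad(k\le T),\tag{21}$$

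where $\tau_1=0$ and $c\le\tau_k-\tau_{k-1}\le C$. For $T=1$ this holds with any unit $e_2\perp e_0,e_1$. Assume it up to $T-1$. The hypothesis is used only to obtain (22), so its error constants do not accumulate.

*Step 3: regularity.* For $1\le l\le T$, let $\mathcal P_l$ consist of the vectors $a$ such that

- $|\langle a,x_k\rangle|<\langle a,x_\star\rangle$ for $1\le k\le T$;
- $\langle a,x_k\rangle<0$ for $1\le k<l$, and $\langle a,x_k\rangle>0$ for $l\le k<T$.

This polyhedron has Gaussian measure at least $c\epsilon/L^2$. To see this, write $g_j=\langle a,e_j\rangle$ for $j=0,1,2$. Take $g_0\in[L^{-2},2L^{-2}]$ and $g_2\in[1,2]$. Let $-rg_1/(\epsilon g_2)$ lie in the middle third of $(\tau_{l-1},\tau_l)$, using $-1$ for $\tau_0$ and $\tau_{T-1}+1$ for $\tau_T$. Require the rest of the projection of $a$ onto the span of the iterates to have norm at most $L$. Then (21) gives the required signs, and $|\langle a,x_k\rangle|=\tilde O(\epsilon)<g_0$ for $k\le T$.

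Intersections of $3T$ halfspaces have VC dimension $\tilde O(d)$. By Lemma VII.4, each $\mathcal P_l$ contains at least $cm\epsilon/L^2$ inlier vectors. Such an inlier has nonzero residuals. Its row of $U$ equals $+1$ in positions $2,\dots,l$ and $-1$ elsewhere.

These $T$ patterns form a matrix $\Pi$ with $(\Pi^{-1}y)_1=-(y_1+y_T)/2$ and $(\Pi^{-1}y)_l=(y_l-y_{l-1})/2$ for $l\ge2$. Hence $\|\Pi^{-1}\|\le1$, and Corollary V.2 applies. Writing $\bar R=R/\sqrt m$, with columns $\bar R_k$, we also obtain

$$\|\bar R^{-1}\|=\tilde O(\epsilon^{-1/2}),\qquad\|\Gamma\|=\tilde O(\epsilon^{1/2}).\tag{22}$$

*Step 4: motion orthogonal to the signal.* Write $z_k=(\alpha_k,y_k)$ in frame coordinates, and let $\chi=\max_k\|\Gamma(y_k-re_1)\|$. By (22), $\chi=\tilde O(\epsilon^{3/2})$. Equation (8) becomes

$$\langle a_i,z_k\rangle=\langle G_i+\gamma e_1,z_k\rangle-r\gamma\,w(G_i,b_i)+\tilde O(\chi+\epsilon^2).$$

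For $k\ge2$, define
$$\psi_k(g,b)=\operatorname{sign}\big(\langle g,z_k\rangle-\operatorname{sign}\langle g,z_{k-1}\rangle\,b\big).$$
Then $u_{ik}=\psi_k(G_i+\gamma e_1,b_i)$ unless $(G_i,b_i)$ belongs to the set $\mathcal N_k$ on which one of the following holds:

- $\|g\|>L$;
- one of $\langle g+\gamma e_1,z_{k-1}\rangle$ and $\langle g+\gamma e_1,z_k\rangle\pm b$ is within $\tilde O(\chi+\epsilon^2)$ of zero;
- $w\ne0$ and $rg_1$ is within $\tilde O(\epsilon)$ of $\{0,b,-b\}$.

Integration over $g_1$ and (20) give $\bar{\mathbb P}(\mathcal N_k)=\tilde O(\chi+\epsilon^2)$.

Since $\psi_k$ is odd in $g$, each coordinate of $\bar{\mathbb E}[g\psi_k(g+\gamma e_1,b)]$ is even in $\gamma$. Its second derivative is bounded, as seen by differentiating the Gaussian density. At $\gamma=0$, the vector equals $\nabla\Phi_{z_{k-1}}(z_k)$. On the other hand, $A^{\mathsf T}u_k=0$ gives $G^{\mathsf T}u_k/m=\epsilon(0,\bar R_k)+O(m^{-5})$. Therefore (11) yields

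$$\nabla\Phi_{z_{k-1}}(z_k)=\epsilon(0,\bar R_k)+\tilde O(\chi+\epsilon^2).\tag{23}$$

More crudely, outside a set of measure $\tilde O(\epsilon)$, we have $u_{i1}=-1$, and $u_{ik}$ equals the mean-zero function $\operatorname{sign}(g_1)\operatorname{sign}(r|g_1|-b)$ evaluated at $(G_i,b_i)$. By (11), both $\|u_k-u_2\|^2/m$ and $\langle u_1,u_k\rangle/m$ are $\tilde O(\epsilon)$. Since $m-d\le\|u_k\|^2\le m$,

$$\bar R_{1k}=\tilde O(\epsilon),\qquad\bar R_k=e_2+\tilde O(\sqrt\epsilon)\qquad(k\ge2).\tag{24}$$

Linearize (23) at $re_1$, using (3) and (15). The $e_1$ coordinate gives $\langle z_k,e_1\rangle=r+\tilde O(\chi+\epsilon^2)$, which also holds for $k=1$. Together with coordinates $2,\dots,T$, this gives

$$y_k-y_{k-1}=\frac{\epsilon\bar R_k}{\mu-\nu_k}+\tilde O(\chi+\epsilon^2).\tag{25}$$

Multiply by $\Gamma=\epsilon\bar R^{-1}+O(m^{-9})$ and sum over $k$. By (22), $\chi\le\tilde O(\epsilon^2)+\tilde O(\sqrt\epsilon)\chi$. Hence $\chi=\tilde O(\epsilon^2)$. Equations (24) and (25) now prove (21) at time $T$.

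Let $Y=[y_1,\dots,y_T]$. By (25), the matrix $[y_1,y_2-y_1,\dots,y_T-y_{T-1}]$ is within $\tilde O(\epsilon^2)$ of $\bar R$ times a diagonal matrix with entries at least $c\epsilon$. Thus

$$\|Y^{-1}\|=\tilde O(\epsilon^{-3/2}).\tag{26}$$

*Step 5: the signal coordinate.* By (26), every $X_{kk}$ is positive. The recursion (8)–(9) therefore expresses $u_{iT}$ as $\psi^*(G_i,b_i)$, for a function $\psi^*$ covered by Corollary V.2. Since $\sum_iq_iu_{iT}=0$,

$$\bar{\mathbb E}[g_0\psi^*]=\tilde O(m^{-1/2}).$$

Put $\sigma=Y^{-\mathsf T}(\alpha_1,\dots,\alpha_T)^{\mathsf T}$ and $g=(g_0,g')$. Then $\langle g,z_k\rangle=\langle g'+g_0\sigma,y_k\rangle$. So $\psi^*$ and $\psi_T$ are functions of $(g'+g_0\sigma,b)$.

The comparison in Step 4 is deterministic, and shows that $\psi^*(g,b)=\psi_T(g+\gamma e_1,b)$ outside $\mathcal N_T$. This set has measure $\tilde O(\epsilon^2)$. By Lemma VII.5(i), substituting the latter function changes the expectation by $\tilde O(\epsilon^2\|\sigma\|)$. By evenness in $\gamma$ and Lemma VII.5(ii), removing the shift costs no more. Hence

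$$\langle\nabla\Phi_{z_{T-1}}(z_T),x_\star\rangle=\tilde O(\epsilon^2\|\sigma\|+m^{-1/2}).$$

Lemma VII.5(i) also bounds the signal coordinate of $\nabla D^{\rm in}$ by $\tilde O(\epsilon^2\|\sigma\|)$, since its defining event has probability $\tilde O(\epsilon^2)$. Because $H$ is even in the signal coordinate, $\langle\nabla H(z_T),x_\star\rangle=(\mu_0+\tilde O(\epsilon))\alpha_T$. Use (15) for $\nabla D^{\rm out}$, together with $\|z_k\|=r+\tilde O(\epsilon)$, (18) and (26). The result is

$$(\mu_0-\nu)r\phi_T-(\mu-\nu)r\phi_{T-1}=\tilde O(\sqrt\epsilon)\max_{k\le T}|\phi_k|,$$

which is (19). ∎

### D. Counting the programs

By (18), $|\phi_1|\ge m^{-1/2}$. While $|\phi_k|\le\epsilon L$, induction in (19) shows that $|\phi_k|$ increases and
$$\phi_{k+1}/\phi_k=\lambda_\nu+\tilde O(\sqrt\epsilon).$$
For large $C_1$, this phase ends within $C_1L$ steps. While $\epsilon L<|\phi_k|\le c_0$, equation (16) gives
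$$\phi_{k+1}/\phi_k=\lambda_\nu+O(|\phi_k|+\bar\epsilon/|\phi_k|)\ge(1+\lambda)/2 .$$
Section VI-B adds $O(1)$ steps. Hence $N\le CL$.

For gross outliers, the deviations of these ratios from $\lambda$ have bounded sum. In the first phase they total $\tilde O(\sqrt\epsilon)$, and in the second they are bounded by geometric series. Therefore $N=\log_\lambda(1/|\phi_1|)+O(1)$. Theorem IV.1(b) and (c) complete the proof. ∎

## VII. Supporting Lemmas

**Lemma VII.1.** *Fix deterministic outlier values. With high probability, $\|A\|\le2\sqrt m$ and*
$$\Big\|\frac1m\sum_i\big(a_i\psi_i-\mathbb E[a_i\psi_i]\big)\Big\|\le\bar\epsilon$$
*uniformly over the following $\psi$. The value $\psi_i\in[-2,2]$ is a function of $\mathbf 1\{i\in I_{\rm out}\}$ and of the signs of at most five forms $\langle a_i,z\rangle-cb_i-c'$, with arbitrary $z,c,c'$. In particular, every $f_x-\Phi_x$ is $\bar\epsilon$-Lipschitz.*

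*Proof:* The norm bound is standard. By convexity it suffices to treat values $\pm2$. Given $A$, there are then at most $m^{Cd}$ vectors $\psi$. Symmetrize with Gaussian multipliers $\omega_i$. Each $\|\sum_i\omega_ia_i\psi_i\|$ has conditional mean at most $2\|A\|_F$ and is $2\|A\|$-Lipschitz in $\omega$. The expected supremum in the lemma is therefore at most $C\epsilon\sqrt L$. Apply Markov's inequality. ∎

For adversarial outliers, we apply this lemma only to functions that do not involve their values.

**Lemma VII.2.** *With high probability, $Q_\pm(y)=\beta m\|y\|^2/4+\tilde O(d\epsilon^{1/8})$ for all $y\perp x_\star$ with $\|y\|\le8\epsilon/\beta$.*

*Proof:* The rows with $|q_i|\le\epsilon^{1/4}$ contribute the mean
$$2(1-\eta)m\int_0^{\epsilon^{1/4}}\varphi(q)\,\mathbb E(\|y\|g-q)_+\,dq=\beta m\|y\|^2/4+O(d\sqrt\epsilon).$$
Symmetrization and contraction bound their expected uniform deviation by $C\epsilon\sqrt{md\epsilon^{1/4}}=Cd\epsilon^{1/8}$.

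Among the other rows, at most $s=\lceil Cd/\sqrt\epsilon\rceil$ contribute, since $\|Ay\|^2\le Cd$. By Gaussian concentration and a union bound, every $s$-row submatrix of $A$ has norm at most $C\sqrt{sL}$. These rows therefore contribute at most $C\epsilon s\sqrt L=\tilde O(d\sqrt\epsilon)$. ∎

The next lemma combines the $\ell_1$ decoding argument of [17] with the wedge decomposition used in [1].

**Lemma VII.3.** *There is $\theta_1>0$ such that, on the event of Lemma VII.1, $\angle(x,x_\star)\le\theta_1$ implies that $x_\star$ uniquely minimizes $f_x$ for all outlier values. The same holds for $-x_\star$.*

*Proof:* Let $\mathcal W$ be the inliers on which $\langle a_i,x\rangle$ and $q_i$ have different signs. A fresh vector has this property with probability at most $\theta_1/\pi$. The triangle inequality, Lemma VII.1 and Cauchy–Schwarz give

$$\begin{aligned}f_x(x_\star+z)-f_x(x_\star)&\ge\frac1m\Big(\sum_{I_{\rm in}}-2\sum_{\mathcal W}-\sum_{I_{\rm out}}\Big)|\langle a_i,z\rangle|\\&\ge\Big((1-2\eta)\kappa-2\sqrt{\theta_1/\pi}-\bar\epsilon\Big)\|z\|.\end{aligned}$$

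Choose $\theta_1$ small. ∎

**Lemma VII.4 ([18], [19]).** *Let $\zeta_1,\dots,\zeta_m$ be independent, and let $\mathcal F$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $V\ge1$. Put $Pf=\frac1m\sum_i\mathbb Ef(\zeta_i)$ and $\Lambda=(V\log m+s)/m$. With probability at least $1-e^{-s}$, every $f\in\mathcal F$ satisfies*
$$\Big|\frac1m\sum_if(\zeta_i)-Pf\Big|\le C\big(\sqrt{\Lambda\,P|f|}+\Lambda\big).$$
*A class computed with $p$ real parameters and $t$ arithmetic operations and comparisons has pseudo-dimension $O(pt)$.*

The first statement is the standard relative deviation bound. Its symmetrization proof does not require identical distributions.

**Lemma VII.5.** *Let $f=\tilde f(g'+g_0\sigma,b)$ with $|\tilde f|\le2$.*

*(i) If $\bar{\mathbb P}(f\ne0)\le p$ and $p\ge1/m$, then $\bar{\mathbb E}[g_0f]=\tilde O(p\|\sigma\|)$.*

*(ii) The function $\gamma\mapsto\bar{\mathbb E}[g_0\tilde f(g'+g_0\sigma+\gamma e_1,b)]$ has second derivative $O(\|\sigma\|)$.*

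*Both statements also hold for inliers alone.*

*Proof:* Given $|g_0|$ and $\zeta=g'+g_0\sigma$, the mean of $g_0$ is $|g_0|\tanh(|g_0|\langle\sigma,\zeta\rangle)$. Its absolute value is at most $\min(|g_0|,g_0^2|\langle\sigma,\zeta\rangle|)$. Use the first bound when $\|\sigma\|>1$ and the second otherwise. Hölder's inequality with exponent $L$ proves (i).

For (ii), the Gaussian convolution $\bar f(y,b)=\mathbb E_{g'}\tilde f(g'+y,b)$ has bounded third derivatives. Thus $\partial_1^2\bar f(\gamma e_1+g_0\sigma,b)=\partial_1^2\bar f(\gamma e_1,b)+O(|g_0|\|\sigma\|)$. The first term is even in $g_0$ and contributes nothing. ∎

## VIII. Proof of Lemma V.1

We use the Kac–Rice formula in its coarea form; see [20, Ch. 6]. Let $\Psi(\theta,A)\in\mathbb R^p$ be smooth for $\theta$ in an open subset of $\mathbb R^p$, and affine and onto in $A$ for each $\theta$. For Borel $f\ge0$,

$$\mathbb E\sum_{\theta}f(\theta,A)=\iint f\,|\det\partial_\theta\Psi|\,\delta(\Psi)\,\varphi(A)\,dA\,d\theta,\tag{27}$$

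where the sum is over nondegenerate zeros. The measure $\delta(\Psi)$ is evaluated by solving $\Psi=0$ for any $p$ variables with nonzero Jacobian and dividing by its absolute value. In this section, $\lesssim$ hides factors $m^{CT^2}$.

*Step 1: making the iterates linearly independent.* Let $\omega$ be an independent Gaussian $m\times T$ matrix. Replace the targets by $t_{ik}=s_{i,k-1}b_i+\tau\omega_{ik}$, and the iterates by $x_k+\tau A_{B_k}^{-1}\omega_{B_k,k}$.

By Section III, for small $\tau>0$ these satisfy the perturbed conditions (6) with the same signs, bases and dual solutions. Together with $x_\star$ they are linearly independent for small $\tau$, because their Gram determinant is almost surely a nonzero polynomial in $\tau$. Their Gram–Schmidt frame is bounded and semialgebraic in $\tau$, so it converges as $\tau\downarrow0$. This limit is the frame in the lemma.

It suffices to bound, uniformly in fixed $\tau$ and $\omega$, the expected number of regular perturbed trajectories with linearly independent iterates and $G_{J^c}\in E$. Fatou's lemma then gives (7) for open $E$, and outer regularity gives it for Borel $E$.

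*Step 2: counting trajectories.* Put $W=A[e_0,\dots,e_T]$. For each $k$, choose $B_k'\subset B_k$ of size $k+1$ to maximize $|\det W^{(k)}|$, where $W^{(k)}$ has rows $B_k'$ and columns $0,\dots,k$ of $W$.

Regularity implies $1\le\sigma_{\min}(R)\le R_{kk}\le\sqrt m$. Hence there are at most $m^{CT^2}$ choices for $\Gamma$, the sets $B_k'$, and all signs on the rows $J$. Fix one.

A *pattern* specifies the sets $B_k$, the signs of $q_i$, the signs $s_{i,k-1}$, and the values $u_{ik}$ for $i\notin B_k$. Given a pattern, the targets are affine in $A$. Apply (27) with

$$\theta=\big(x_k,(u_{ik})_{i\in B_k}\big)_{k\le T},\qquad \Psi=\big((Ax_k-t_k)_{B_k},\,A^{\mathsf T}u_k\big)_{k\le T}.$$

The map is onto in $A$: independence of $x_\star,x_1,\dots,x_T$ handles the first equations, and the rows $J$ handle the second. Its Jacobian in $\theta$ has absolute value $\prod_k(\det A_{B_k})^2$.

Let $f$ indicate that all the fixed data are consistent, that $|u_{ik}|\le1$, that residuals outside $B_k$ are nonzero, that $\|W\|\le m$, and that $G_{J^c}\in E$. These conditions involve only $W$, $U$ and the coordinates $X_{lk}$.

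*Step 3: integrating the unused directions.* Let $\tilde A$ be the restriction of $A$ to the orthogonal complement of the frame. It has $d'=d-T-1$ columns. The equations $A^{\mathsf T}U=0$ split into $U^{\mathsf T}W=0$ and $U^{\mathsf T}\tilde A=0$. The density of $U^{\mathsf T}\tilde A$ at zero is $(2\pi)^{-d'T/2}(\det R)^{-d'}$.

Write $\operatorname{vol}(M)^2=\det(M^{\mathsf T}M)$. The Hadamard–Fischer inequality and the Cauchy–Binet formula give

$$(\det A_{B_k})^2\le m^{CT}\,|\det W^{(k)}|\,\operatorname{vol}(\tilde A_{B_k})^2 .$$

Conditional on $U^{\mathsf T}\tilde A=0$, the columns of $\tilde A_{B_k}$ are independent centered Gaussians with a common covariance at most $I_d$. Their squared volume is therefore stochastically bounded by a product of independent chi-squared variables with $T+2,\dots,d$ degrees of freedom. By Hölder's inequality,

$$\mathbb E\Big[\prod_k\operatorname{vol}(\tilde A_{B_k})^2\Bigm|U^{\mathsf T}\tilde A=0\Big]\le\prod_{j=1}^d\prod_{l=0}^{T-1}(j+2l)\lesssim(d!)^T.$$

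In Gram–Schmidt coordinates, $dx_k=X_{kk}^{d-k-1}\,dX_{0k}\cdots dX_{kk}\,de_k$. The vector $e_k$ ranges over a sphere of area at most $m^{CT}(2\pi e/d)^{d/2}$. After integrating the frames, the expected count is

$$\begin{aligned}\lesssim\big[d!\,(e/d)^{d/2}\big]^T\sum_{\rm patterns}\int&f\,(\det R)^{-d'}\varphi(W)\,\delta(U^{\mathsf T}W)\\&\times\prod_kX_{kk}^{d-k-1}|\det W^{(k)}|\,\delta\big((Ax_k-t_k)_{B_k}\big).\end{aligned}\tag{28}$$

The integral is over $W$, the coordinates $X_{lk}$, and the $u_{ik}$ with $i\in B_k$.

*Step 4: solving the constraints.* For successive $k$, solve the equations on $B_k'$ for $X_{0k},\dots,X_{kk}$. Solve those on $B_k\setminus B_k'$ for the entries $W_{ik}$. The Jacobian is $|\det W^{(k)}|X_{kk}^{d-k-1}$, which cancels the second line of (28). Then solve $U^{\mathsf T}W=0$ for $W_J$. This divides by $|\det U_J|^{T+1}\ge1$.

The remaining integrand is at most $f(\det R)^{-d'}\varphi(W)$. Since $U^{\mathsf T}W=0$,
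$$\|G\|_F^2=\|W\|_F^2+\|U\Gamma\|_F^2\le\|W\|_F^2+dT+1 .$$
It follows that

$$\varphi(W)\le e^{(dT+1)/2}\varphi(G_{J^c}).\tag{29}$$

*Step 5: changing variables to $G$.* Map the remaining free variables to $G_{J^c}$ and the values $(u_{ik})_{i\in B_k',\,k\le T}$. This map is triangular when ordered by columns. Its diagonal derivatives are one, except that $\partial G_{ik}/\partial u_{ik}=\Gamma_{kk}$ for $i\in B_k\setminus B_k'$. Since $\Gamma_{kk}R_{kk}\ge\sqrt d$,

$$(\det R)^{-d'}\prod_k\Gamma_{kk}^{-(d-k-1)}\lesssim d^{-dT/2}.\tag{30}$$

The map is also injective on $\{f\neq0\}$ across all patterns together. Column zero of $G$ determines $q_i$ and $b_i$ outside $J$. Suppose that the earlier columns of $W$ and $U$ outside $J$, and the earlier coordinates, have been recovered. They determine the next targets. The retained values $u_{ik}$ then give $W_{ik}$ on $B_k'$, and hence $X_{0k},\dots,X_{kk}$. Equation (9), with the perturbed target, determines every other $u_{ik}$ and then $W_{ik}$. Finally, the zero residuals determine $B_k$.

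Thus the images of different patterns are disjoint subsets of $E\times[-1,1]^{T(T+3)/2}$. Combining (28)–(30), the expected count is

$$\lesssim\big[d!\,(e/d)^{d/2}\,e^{d/2}\,d^{-d/2}\big]^T\,\mathbb P(G^\circ\in E).$$

By Stirling's formula, the bracket is $O(\sqrt d)$. This proves (7). ∎

## IX. Conclusion

Robust-AM can supply its own initial estimate. Its first program, which ignores the missing signs, finds the direction of the signal at the scale $d^{3/2}$ and, for clean data, the signal itself at the scale $d^2$. With fewer measurements, later programs amplify the first correlation geometrically, unless the outlier values are chosen with knowledge of the measurement matrix.

The results are asymptotic and concern real Gaussian measurements, a fixed signal and exact inner solutions. We have not optimized $K$, and we do not determine the smallest oversampling factor that suffices for oblivious outliers.
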